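# Uniform convergence of multigrid for the Neumann problem on rough and thin domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We discretize the pure Neumann problem by restricting linear finite elements on nested quasi-uniform simplicial meshes to the domain. The meshes need not resolve the domain, and no stabilization is added. We prove that the multigrid V-cycle with point Gauss–Seidel smoothing converges uniformly whenever the domain, weighted by the diffusion coefficient, satisfies volume doubling and a Poincaré inequality on Euclidean balls. The rate depends only on the constants in these conditions, the dimension, the mesh regularity and a bound on the anisotropy of the coefficient. In particular, one rate bound holds for the Laplacian on all convex domains, however thin. For connected planar sets of at most quadratic volume growth, covered by meshes of a convex polygon, the Poincaré inequality is also necessary. Among Jordan domains with a lower area density bound, the method for the Laplacian is then uniformly convergent exactly on the quasidisks.

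## 1. Introduction

Diffusion problems with natural boundary conditions are often posed on sets that coarse meshes cannot resolve, such as thin shells or regions with fractal boundary. The simplest approach is to cover the set by nested meshes, integrate over the set only, and apply multigrid to the resulting singular system. This paper studies on which sets that method converges at a rate independent of the number of levels.

Lee, Wu, Xu and Zikatanov [21] extended the identity of [25] for successive subspace corrections to semidefinite problems. They deduced uniform convergence for the Neumann Laplacian on a polygonal domain that every mesh fits. Their proof uses the stability of the multilevel splitting by $L^2$ projections.

Domains not resolved by the coarse meshes were studied by Kornhuber and Yserentant [20] and by Hackbusch and Sauter [13]. In unfitted methods, small cut cells are usually treated by stabilization, aggregation or block smoothers; see [3, 8, 17] and the references there. For rough coefficients, weighted Poincaré inequalities give multigrid bounds that deteriorate with the number of levels [23]. The same loss occurs for $A_2$ weights in [6], while a uniform norm equivalence for $A_1$ weights is given in [12].

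We analyze the algorithm of [21, Section 5] without modification and prove three results.

First, for an arbitrary domain and weight, the constant in the convergence identity is comparable to the best constant in a square function estimate (Theorem 2.1).

Second, this constant is bounded if the weighted measure of the domain is doubling and supports a Poincaré inequality on Euclidean balls (Theorem 5.1). This is the main result. It covers all convex domains, their bi-Lipschitz images, outward power cusps, and uniform domains with $A_2$ weights. The bound does not depend on how the cells are cut, and the domain may be thinner than the finest mesh.

Third, in the plane the Poincaré inequality is necessary for connected sets of at most quadratic volume growth (Theorem 6.1). This gives the characterization by quasidisks (Corollary 6.1).

The usual argument, by a stable decomposition and a strengthened Cauchy–Schwarz inequality, cannot give the main result. On thin domains the largest eigenvalue of the additive multilevel operator grows with the number of levels (Example A.4). We use instead the local $T(b)$ scheme from the solution of the Kato problem [1], with test functions produced by the Gauss–Seidel sweep itself. These adapt automatically to the cut cells.

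The scheme needs an affine approximation estimate of the type introduced by Dorronsoro [11]. Related results under Poincaré inequalities are due to Azzam [2], for Ahlfors regular sets, and to Hyde [16]. We prove the version needed here, in which the apparent dimension may vary with the scale. It rests on vector fields with controlled divergence, whose use in studying the structure of measures is familiar from [10], and on the theorem of Keith and Zhong [19].

We write $x\lesssim y$ if $x\le Cy$, and $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$. In Section 2, $C$ depends only on the dimension and the constant in (A0) below. In Sections 3–5 it may also depend on the constants in (A1) and (A2). Balls are closed, and $tB$ is the concentric dilate of $B$.

Section 2 describes the method and the reduction to a square function. Sections 3 and 4 contain the geometric estimates. The main theorem is proved in Section 5 and its converse in Section 6. Concluding remarks, examples and one auxiliary proof follow.

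## 2. The Neumann problem and the multigrid method

Let $D\subset\mathbb R^d$ be a compact polyhedron and let $0\le w\in L^1(D)$, $w\ne0$. Put $d\mu=w\,dx$ and $X=\operatorname{supp}\mu$. The norm and inner product of $L^2(\mu)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. We consider the semidefinite form
$$a(u,v)=\int\mathcal A\nabla u\cdot\nabla v\,d\mu,\qquad |v|_a=a(v,v)^{1/2}.$$
The Neumann Laplacian on $\Omega\subset D$ is the case $w=1_\Omega$, $\mathcal A=I$. Set $h_k=2^{-k}$. The following is assumed throughout.

**(A0)** $\operatorname{diam}X\le1$. The matrix $\mathcal A$ is symmetric and measurable, with $I\le\mathcal A\le C_0I$. The meshes $\mathcal T_0,\mathcal T_1,\dots$ of $D$ are nested, conforming and simplicial. Each cell of $\mathcal T_k$ has diameter at most $C_0h_k$ and contains a ball of radius $h_k/C_0$.

The two geometric assumptions concern all balls $B=B(x,r)$ with $x\in X$. They are not used in this section.

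**(A1)** $\mu(2B)\le C_1\mu(B)$.

**(A2)** For some $\lambda\ge1$ and every Lipschitz function $v$ on $\mathbb R^d$,
$$\inf_{c\in\mathbb R}\int_B|v-c|^2d\mu\le C_2r^2\int_{\lambda B}|\nabla v|^2d\mu .$$

### 2.1. The algorithm

A nodal basis function is *active* if its support has positive $\mu$-measure. Let $V_k\subset L^2(\mu)$ be the span of the active functions on $\mathcal T_k$. Put $V=V_L$ and $\mathcal N=\{v\in V:|v|_a=0\}$. When necessary, finite element functions are extended to Lipschitz functions on $\mathbb R^d$.

List the active functions of levels $0,\dots,L$ as $\phi_1,\dots,\phi_J$, with coarse levels first and in any order within a level. Let $I_k$ be the index set of level $k$. Define
$$P_iv=\frac{a(v,\phi_i)}{a(\phi_i,\phi_i)}\phi_i,\qquad E=(I-P_J)\cdots(I-P_1).$$
Thus $E$ is the error operator of multigrid with one Gauss–Seidel sweep per level. On $V/\mathcal N$ the $P_i$ are orthogonal projections. The reversed sweep is $E^*$, and the symmetric V-cycle $EE^*$ has seminorm $|E|_a^2$. Applied to $E^*$, the identity of [21, Corollary 4.1] reads
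$$|E|_a^2=1-\frac1K,\qquad K=\sup_{|v|_a=1}\ \inf_{c\in\mathcal N}\ \inf_{\sum v_i=v+c}\ \sum_{i=1}^J\Big|P_i\sum_{j\le i}v_j\Big|_a^2,\tag{2.1}$$
where $v_i\in\operatorname{span}\{\phi_i\}$.

### 2.2. Reduction to a square function

Put $\|z\|_k^2=|z|_a^2+h_k^{-2}\|z\|^2$. For $v\in L^2(\mu)$, define $Z_kv\in V_k$ and $\Theta_kv$ by
$$a(Z_kv,\phi)=h_k^{-2}(v-Z_kv,\phi)\quad\forall\phi\in V_k,\qquad \Theta_kv=h_k^{-1}(v-Z_kv).\tag{2.2}$$
Then $Z_kv$ minimizes $|z|_a^2+h_k^{-2}\|v-z\|^2$ over $V_k$. We denote the minimum by $\Phi_k(v)$. Note that $\Theta_k1=0$.

**Lemma 2.1.** *If $z=\sum_{i\in I_k}z_i$ with $z_i\in\operatorname{span}\{\phi_i\}$, then*
$$\sum_{i\in I_k}\Big|P_i\sum_{j\in I_k,\,j>i}z_j\Big|_a^2\lesssim\sum_{i\in I_k}|z_i|_a^2\approx\|z\|_k^2.\tag{2.3}$$
*For $g\in L^2(\mu)$ and measurable $U$,*
$$\|\Theta_kg\|_{L^2(U,\mu)}\lesssim h_k^{-1}e^{-c\operatorname{dist}(U,\operatorname{supp}g)/h_k}\|g\|.\tag{2.4}$$

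*Proof.* Each $\phi_i$ interacts with boundedly many functions of its level, which gives the first inequality. On each cell of its support, $|\nabla\phi_i|\approx h_k^{-1}$ and $0\le\phi_i\le1$. At every point $x$ of a cell, the vertex values of $z$ on that cell are bounded by $|z(x)|+C_0h_k|\nabla z(x)|$. Integrating these pointwise bounds against $\mu$ gives the equivalence.

By (2.3), the Gram matrix $\mathsf M$ of the functions $\phi_i/|\phi_i|_a$ in the norm $\|\cdot\|_k$ has its spectrum in a fixed compact subinterval of $(0,\infty)$. So, for a fixed $\theta>0$, the series $\mathsf M^{-1}=\theta\sum_n(I-\theta\mathsf M)^n$ converges geometrically. Its $n$th term couples only nodes within distance $nC_0h_k$. This gives (2.4), as in [9]. $\square$

**Lemma 2.2.** *Let $0\le k_1\le L$. Starting from $y\in V_{k_1}$, perform the steps $u\mapsto(I-P_i)u+b_i$ for $i\in I_{k_1}\cup\dots\cup I_L$ in order, where $b_i\in\operatorname{span}\{\phi_i\}$. The result $f$ satisfies*
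$$|f|_a^2+h_{k_1}^{-2}\|f-y\|^2+\sum_{k=k_1}^L\|\Theta_kf\|^2\lesssim|y|_a^2+\sum_i|b_i|_a^2.\tag{2.5}$$

*Proof.* A step changes $|u|_a^2$ by $|b_i|_a^2-|P_iu|_a^2$. Let $d_i=b_i-P_iu$ be its increment, and put $e_k^2=\sum_{i\in I_k}(|d_i|_a^2+|b_i|_a^2)$. Summation shows that $|f|_a^2+\sum_ke_k^2$ is bounded by a multiple of the right side of (2.5).

Let $f_k\in V_k$ be the iterate after level $k$. By (2.3), $\|f-f_k\|\lesssim\sum_{l>k}h_le_l$. The bound for $\|f-y\|$ follows in the same way.

For $i\in I_k$ we have $P_if_k=b_i+P_i\sum_{j\in I_k,j>i}d_j$. Hence $\sum_{i\in I_k}|P_if_k|_a^2\lesssim e_k^2$, and (2.3) gives $|a(f_k,\phi)|\lesssim e_k\|\phi\|_k$ for $\phi\in V_k$. For $\phi=Z_kf-f_k$, equation (2.2) yields
$$\|\phi\|_k^2=h_k^{-2}(f-f_k,\phi)-a(f_k,\phi).$$
Therefore $\|\Theta_kf\|\lesssim\sum_{l\ge k}2^{k-l}e_l$, and Young's inequality completes the proof. $\square$

**Theorem 2.1.** *Under (A0) alone, $K\approx1+S$, where*
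$$S=\sup_{v\in V,\,|v|_a=1}\ \inf_{c\in\mathcal N}\Big(\|v+c\|^2+\sum_{k=0}^L\|\Theta_k(v+c)\|^2\Big).$$

*Proof.* Let $v\in V$, $z_k=Z_kv$ and $z_{-1}=0$. Evaluating the quadratic functional of level $k$ at $z_{k-1}$ gives
$$\Phi_k(v)+\|z_k-z_{k-1}\|_k^2=\Phi_{k-1}(v)+3\|\Theta_{k-1}v\|^2$$
for $k\ge1$. For $k=0$ the right side is replaced by $\|v\|^2$. Thus
$$\Phi_k(v)+\sum_{l\le k}\|z_l-z_{l-1}\|_l^2=\|v\|^2+3\sum_{l<k}\|\Theta_lv\|^2.\tag{2.6}$$
Evaluating the functional of level $L$ at $v$ gives $\|v-z_L\|_L\le|v|_a$.

Let the $v_i$ be the nodal components of $z_k-z_{k-1}$ for $k<L$, and of $v-z_{L-1}$ for $k=L$. For $i\in I_k$ with $k<L$,
$$\sum_{j\le i}v_j=z_k-\sum_{j\in I_k,\,j>i}v_j.$$
On level $L$ the same holds with $v$ in place of $z_k$. Since $\|\phi_i\|\lesssim h_k|\phi_i|_a$, equation (2.2) and finite overlap give
$$\sum_{i\in I_k}|P_iz_k|_a^2\lesssim\|\Theta_kv\|^2,\qquad\sum_{i\in I_L}|P_iv|_a^2\lesssim|v|_a^2.$$
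Apply this construction to $v+c$. Then (2.1), (2.3) and (2.6) give $K\lesssim1+S$.

Conversely, put $E_{>i}=(I-P_J)\cdots(I-P_{i+1})$. On $V/\mathcal N$,
$$K^{-1}I\le I-EE^*=\sum_iE_{>i}P_iE_{>i}^*.$$
Given $v$, solve $(I-EE^*)u=v$ and set $b_i=P_iE_{>i}^*u$. Then $\sum|b_i|_a^2=a(u,v)\le K|v|_a^2$. Lemma 2.2 with $k_1=0$ and $y=0$ produces $f=\sum E_{>i}b_i\in v+\mathcal N$. Hence $S\lesssim K$. $\square$

## 3. Cubes and fluxes

In Sections 3–5 we assume (A1) and (A2).

### 3.1. Preliminary results

By [19], a complete doubling space with a $(1,2)$-Poincaré inequality for Lipschitz functions has a $(1,p)$-Poincaré inequality for some $p<2$, with quantitative constants. This applies to $X$, because the pointwise Lipschitz constant of $v|_X$ equals $|\nabla v|$ $\mu$-almost everywhere. Increase $p$ and apply the Sobolev–Poincaré inequality [14, Theorem 5.1]. After enlarging $\lambda$, we obtain $p\in(1,2)$ such that
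$$\inf_c\Big(\frac1{\mu(B)}\int_B|v-c|^2d\mu\Big)^{1/2}\lesssim r\Big(\frac1{\mu(B)}\int_{\lambda B}|\nabla v|^pd\mu\Big)^{1/p}.\tag{3.1}$$
Put $q=p/(p-1)>2$, $\Lambda=4\sqrt d$ and $M=\lambda\Lambda+4$.

Christ's theorem [7, Theorem 11] provides nested partitions of $X$, up to null sets, into *cubes* of generations $j\ge0$. A cube $Q$ of generation $j$ has a centre $x_Q$ and a radius $r_Q=r_*\delta^j$, where $r_*\ge1$ is fixed. With $B_Q=B(x_Q,r_Q)$, we have $X\cap cB_Q\subset Q\subset B_Q$ and, for some $\eta>0$,
$$\mu\{x\in Q:\operatorname{dist}(x,X\setminus Q)\le tr_Q\}\lesssim t^\eta\mu(Q).\tag{3.2}$$
By skipping generations we arrange that $\delta\le1/(3M)$.

The parent of $Q$ is $\widehat Q$. We set $B_Q^*=\Lambda B_Q$ and $W_Q=MB_Q$. Cubes of one generation are *neighbours* if their centres are within $(M+1)r_Q$. Parents of neighbours are neighbours, and $W_{Q'}\subset2B_{\widehat Q}$ for every neighbour $Q'$ of $Q$, including $Q$ itself.

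A family of cubes is *Carleson* if its members inside any cube $R$ have total measure at most $C\mu(R)$. A *tree* with *top* $R$ is a family of subcubes of $R$ that contains $R$ and the parent of each of its other members. Any family of tops containing generation $0$ partitions all cubes into trees: assign each cube to the smallest top containing it.

Let $\langle F\rangle_Q$ be the $\mu$-average over $Q$, and put
$$[F]_{s,Q}=\Big(\frac1{\mu(Q)}\int_{W_Q}|F|^sd\mu\Big)^{1/s},\qquad \operatorname{osc}_QF=\sup_\psi\frac1{\mu(Q)}\Big|\int(F-\langle F\rangle_Q)\psi\,d\mu\Big|.$$
The supremum is over $\psi$ supported in $W_Q$ with $|\psi|\le1$ and $\operatorname{Lip}\psi\le r_Q^{-1}$. The weak type estimate for the maximal operator $\mathcal M$ of $\mu$ gives
$$\mu\Big(\bigcup\{Q\subset R:[F]_{s,Q}>t\}\Big)\lesssim t^{-s}[F]_{s,R}^s\,\mu(R).\tag{3.3}$$
Testing with a bump on $B_{Q'}$ shows that, for neighbours $Q,Q'$ of positive generation,
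$$|\langle F\rangle_{Q'}-\langle F\rangle_{\widehat Q}|\lesssim\operatorname{osc}_{Q'}F+\operatorname{osc}_{\widehat Q}F.\tag{3.4}$$

The next lemma is standard Littlewood–Paley theory. A proof is included in Appendix B.

**Lemma 3.1.** *(a) $\sum_Q(\operatorname{osc}_QF)^2\mu(Q)\lesssim\|F\|^2$.*

*(b) If $[F]_{1,Q}\le m$ for all $Q$ in a tree with top $R$, then the same sum over that tree is $\lesssim m^2\mu(R)$.*

**Lemma 3.2.** *Suppose $\langle F\rangle_R\ge b>0$ and $\langle|F|^s\rangle_R\le H^s$, where $s>1$. The points $x\in R$ such that $\langle F\rangle_Q\ge b/2$ whenever $x\in Q\subset R$ form a set of measure at least $(b/2H)^{s/(s-1)}\mu(R)$.*

*Proof.* The complement in $R$ of this set $U$ is a disjoint union of cubes with average below $b/2$. Hence $\int_UF\,d\mu\ge b\mu(R)/2$. Apply Hölder's inequality. $\square$

### 3.2. Fluxes

A *flux* is a field $\sigma\in L^q(\mu;\mathbb R^d)$ with a *source* $g\in L^2(\mu)$ such that
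$$\int\sigma\cdot\nabla F\,d\mu=\int gF\,d\mu\qquad\text{for all Lipschitz }F.\tag{3.5}$$
A cube $Q$ *carries* the unit vector $e$, with constant $H_1$, if some flux satisfies
$$\langle\sigma\cdot e\rangle_Q\ge1,\qquad[\sigma]_{q,Q}+r_Q[g]_{2,Q}\le H_1.$$
The *width* of $X$ at $Q$ is the seminorm
$$\operatorname{wd}_Q(e)=r_Q^{-1}\inf_c\Big(\frac1{\mu(Q)}\int_{B_Q^*}|e\cdot x-c|^2d\mu\Big)^{1/2}\lesssim|e|.$$

**Lemma 3.3.** *For each $\kappa\in(0,1)$ there is $H_1=H_1(\kappa)$ with the following property. For every unit vector $e$, the family $\mathcal B_e$ of cubes that have $\operatorname{wd}_Q(e)\ge\kappa$ but do not carry $e$ is Carleson, with constant $C(\kappa)$.*

*Proof.* Suppose $\operatorname{wd}_Q(e)\ge\kappa$. Let $u$ equal $e\cdot x$ minus its mean on $B_Q^*$, and vanish outside $B_Q^*$. Put $g=\mu(Q)u/\|u\|^2$. Then $r_Q\|g\|\le\kappa^{-1}\mu(Q)^{1/2}$, and (3.1) gives
$$|(g,F)|\lesssim\kappa^{-1}\mu(Q)^{1/q}\|\nabla F\|_{L^p(\lambda B_Q^*,\mu)}.$$
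By the Hahn–Banach theorem, $g$ is the source of a flux $\sigma$ supported in $\lambda B_Q^*$, with $\|\sigma\|_{L^q(\mu)}\lesssim\kappa^{-1}\mu(Q)^{1/q}$.

Taking $F=e\cdot x$ gives $\int\sigma\cdot e\,d\mu=\mu(Q)$. After multiplying the flux by a fixed constant, we have $\langle\sigma\cdot e\rangle_{Q'}\ge4$ for some cube $Q'\subset W_Q$ of the generation of $Q$. Lemma 3.2 gives a subset of $Q'$, of measure at least $c(\kappa)\mu(Q)$, on which all averages of $\sigma\cdot e$ over subcubes are at least $2$.

Put $s(x)=\sum_{U:\,x\in W_U}(\operatorname{osc}_U\sigma)^2$. By Lemma 3.1, $\int s\,d\mu\le C(\kappa)\mu(Q)$. Discard the points where $s$, $\mathcal M|\sigma|^q$ or $r_Q^2\mathcal M|g|^2$ exceeds a sufficiently large constant depending on $\kappa$. The remaining set $E_Q\subset W_Q$ has measure at least $c(\kappa)\mu(Q)/2$.

Let $x\in E_Q$, and consider the cubes $U$ with $r_U\le r_Q$ and $x\in W_U$. They satisfy $[\sigma]_{q,U}+r_U[g]_{2,U}\le H_1$, and this defines $H_1(\kappa)$. The cube $U'\ni x$ of the generation of $U$ is a neighbour of $U$, and $\langle\sigma\cdot e\rangle_{U'}\ge2$. If $U$ has positive generation and does not carry $e$, then (3.4) gives
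$$\operatorname{osc}_U\sigma+\operatorname{osc}_{U'}\sigma+\operatorname{osc}_{\widehat U}\sigma\gtrsim1.$$
Each generation contains boundedly many cubes $U$ with $x\in W_U$. Since $s(x)\le C(\kappa)$, at most $C'(\kappa)$ of the cubes under consideration fail to carry $e$.

Apply this to a largest $Q\in\mathcal B_e$ with $x\in E_Q$. It shows that the sets $E_Q$, $Q\in\mathcal B_e$, have bounded overlap. Those with $Q\subset R$ lie in $W_R$, and the lemma follows. $\square$

**Lemma 3.4.** *For each $\kappa\in(0,1)$ there is $H=H(\kappa)\ge1$ with the following property. For every $\varepsilon>0$, the cubes can be partitioned into trees whose tops form a Carleson family with constant $C(\kappa,\varepsilon)$. Each tree is either a single "exceptional" cube or is "flat". All cubes of generation $0$ are exceptional.*

*A flat tree has a subspace $T\subset\mathbb R^d$, an orthonormal basis $e_1,\dots,e_n$ of $T$, and fluxes $\sigma_1,\dots,\sigma_n$ with sources $g_i$, such that for all its cubes*
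$$[\sigma_i]_{q,Q}\le H,\qquad|\langle\sigma_i\rangle_Q-e_i|+\operatorname{osc}_Q\sigma_i+r_Q[g_i]_{2,Q}\le\varepsilon,\tag{3.6}$$
$$\operatorname{wd}_Q(\xi)\le2\kappa|\xi|\qquad\forall\,\xi\perp T.\tag{3.7}$$

*Proof.* Fix a unit vector $e$. Descending through the generations, we assign at most one *living* flux to each cube. A flux born at $R$ passes from a parent to its child $Q$ if
$$\langle\sigma\cdot e\rangle_Q\ge\tfrac12,\qquad[\sigma]_{q,Q}+r_R[g]_{2,Q}\le H_2.\tag{3.8}$$
Otherwise it dies at $Q$. If $Q$ inherits no flux but carries $e$, a flux as in the definition of carrying is born at $Q$.

Take $H_2=H_2(\kappa)\ge H_1$ large. By Lemma 3.2 and (3.3), a flux born at $R$ never dies on a subset of $R$ of measure at least $c(\kappa)\mu(R)$. These subsets are disjoint for different births. So the births form a Carleson family. The same holds for the deaths, since the cubes at which one flux dies are disjoint.

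Let $0<\varepsilon'<1/8$. Call $Q$ *rough* if its living flux has $\operatorname{osc}_Q\sigma+r_Q[g]_{2,Q}>\varepsilon'$. *Mark* every birth. Below it, mark each cube at which the living flux has an average differing by more than $\varepsilon'$ from its average on the nearest marked ancestor.

Suppose a flux is alive at $Q_0$. Its rough cubes in $Q_0$ have total measure at most $C(\kappa,\varepsilon')\mu(Q_0)$. This follows from Lemma 3.1(a), applied to $\sigma1_{W_{Q_0}}$, and from $r_Q[g]_{2,Q}\le H_2r_Q/r_R$. Its marked cubes in $Q_0$ satisfy the same bound, by orthogonality of martingale increments between successive marks. Summing over births shows that the rough and marked cubes are Carleson families.

Do this for every $e$ in a finite $\rho$-net of the unit sphere. Choose $\rho\le1/(8H_2)$ so small that $|\xi-e|\le\rho$ implies $\operatorname{wd}_Q(\xi-e)\le\kappa$. Declare exceptional the cubes of generation $0$, the rough cubes and the members of the $\mathcal B_e$. As tops take the exceptional cubes, their children, and all births, deaths and marked cubes.

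Consider a tree with nonexceptional top $R$. Its cubes have the same living fluxes $\sigma^e$, whose averages stay within $2\varepsilon'$ of those on $R$. Let $\mathsf U$ be the matrix with columns $\langle\sigma^e\rangle_R$. Let $e_1,\dots,e_n$ be its left singular vectors with singular values at least $1/8$, and let $T$ be their span. Then $e_i=\mathsf Uc_i$ with $|c_i|\le8$. The fluxes $\sigma_i=\sum_ec_{i,e}\sigma^e$ satisfy (3.6), with $H$ depending only on $\kappa$, provided $\varepsilon'$ is small.

Suppose a unit vector $\xi\perp T$ has $\operatorname{wd}_Q(\xi)>2\kappa$ for some $Q$ in the tree. A net vector $e$ within $\rho$ of $\xi$ has $\operatorname{wd}_Q(e)\ge\kappa$. Since $Q\notin\mathcal B_e$, the cube $Q$ carries $e$, so a flux $\sigma^e$ is alive there. Then
$$\langle\sigma^e\rangle_R\cdot\xi\ge\tfrac12-\rho H_2-2\varepsilon'>\tfrac18.$$
This contradicts $|\mathsf U^t\xi|\le1/8$, and (3.7) follows. $\square$

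## 4. Approximation by affine functions

Take the partition of Lemma 3.4 with $\varepsilon\le1/(4d)$, and let $v$ be Lipschitz. For $Q$ in a flat tree, define the slope $G_Q=G_Q(v)\in T$ by
$$\langle\sigma_i\rangle_Q\cdot G_Q=\langle\sigma_i\cdot\nabla v\rangle_Q,\qquad i=1,\dots,n.\tag{4.1}$$
By (3.6), the matrix of this system is within $1/4$ of the identity. For exceptional $Q$ set $G_Q=0$. In both cases
$$|G_Q|\lesssim H[\nabla v]_{p,Q}.\tag{4.2}$$
Let $u_Q=v-G_Q\cdot x-c_Q$ have mean zero on $2B_Q$, and put
$$\beta_Q=r_Q^{-1}\Big(\frac1{\mu(Q)}\int_{2B_Q}u_Q^2\,d\mu\Big)^{1/2},\qquad\alpha_Q=\max_{Q'}|G_Q-G_{Q'}|.$$
Here $Q'$ runs over the neighbours of $Q$ and its parent, if there is one.

Let $m_Q=\max_{R\supset Q}[\nabla v]_{p,R}$. On $Q$ we have $m_Q\lesssim(\mathcal M|\nabla v|^p)^{1/p}$. Since $p<2$, summation over level sets and the maximal theorem give the Carleson embedding
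$$\sum_Qa_Qm_Q^2\lesssim\Big(\sup_R\frac1{\mu(R)}\sum_{Q\subset R}a_Q\Big)|v|_a^2\qquad(a_Q\ge0).\tag{4.3}$$

**Lemma 4.1.** *Put $\tau_Q=\sum_i\operatorname{osc}_Q(\sigma_i\cdot\nabla u_Q)$ in flat trees, and $\tau_Q=0$ otherwise. Then*
$$\sum_Q(\alpha_Q^2+\tau_Q^2)\mu(Q)\le C(\kappa,\varepsilon)|v|_a^2.$$

*Proof.* Select all cubes of generation $0$. Below each selected $R$, select the maximal $Q$ with $m_Q>Cm_R$. For large $C$, (3.3) shows that these cover at most half of $R$. Hence the selected cubes are Carleson. Add them to the tops. In a tree of the refined partition with top $R$ we have $m_Q\lesssim m_R$. By (4.3), it suffices to charge at most $C(\kappa)m_R^2\mu(R)$ to each such tree.

In a refined flat tree, $[\sigma_i\cdot\nabla v]_{1,Q}\lesssim Hm_R$ and $[\sigma_i]_{1,Q}\lesssim H$. Put
$$t_Q=\sum_i\big(\operatorname{osc}_Q(\sigma_i\cdot\nabla v)+Hm_R\operatorname{osc}_Q\sigma_i\big).$$
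By Lemma 3.1(b), the sum of $t_Q^2\mu(Q)$ over the tree is at most $C(\kappa)m_R^2\mu(R)$. By (4.2), $\tau_Q\lesssim t_Q$. If $\widehat Q$ and a neighbour $Q'$ of $Q$ both belong to the tree, subtracting their systems (4.1) and using (3.4) gives
$$|G_{Q'}-G_{\widehat Q}|\lesssim t_{Q'}+t_{\widehat Q}.$$
This controls all slope differences within one tree. At the top, $|G_R-G_{\widehat R}|\lesssim Hm_R$.

Finally, let $Q,Q'$ be neighbours in different trees. At least one of the two tops does not contain both cubes. Say $Q'\not\subset R$, where $R$ is the top for $Q$. Neighbours satisfy $m_{Q'}\approx m_Q$, so $|G_Q-G_{Q'}|\lesssim Hm_R$. The cube $Q$ lies within $Cr_Q$ of $X\setminus R$. By (3.2), such cubes have total measure $\lesssim\mu(R)$. $\square$

**Lemma 4.2.** *There are $\kappa,\varepsilon_0>0$, depending only on $d$ and the constants in (A0)–(A2), such that for $\varepsilon\le\varepsilon_0$ and every Lipschitz $v$,*
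$$\sum_Q(\alpha_Q^2+\beta_Q^2)\mu(Q)\le C(\varepsilon)|v|_a^2.$$

*Proof.* By (3.1) and (4.2), $\beta_Q\lesssim Hm_Q$. So (4.3) controls the exceptional cubes.

Let $Q$ lie in a flat tree. Normalize so that $x_Q=0$, $r_Q=1$ and $\mu(Q)=1$. Use coordinates $x=(x',x'')\in T\times T^\perp$ whose first axes are $e_1,\dots,e_n$. The box $\Pi=[-3,3]^d$ lies in $B_Q^*$.

Fix a smooth $\zeta_1\ge0$ supported in $[-1,1]$, positive at $0$, with integral one. Put $\zeta=\prod_{i\le n}\zeta_1(x_i)$. Subtract a constant from $u_Q$ to obtain $u$ with
$$\int_\Pi u\zeta\,d\mu=0.\tag{4.4}$$
Since $\int_\Pi\zeta\,d\mu\gtrsim1$ and $W_Q\subset2B_{\widehat Q}$,
$$b:=\|u\|_{L^2(W_Q,\mu)}\lesssim\beta_{\widehat Q}+\alpha_Q.\tag{4.5}$$

*Step 1: smooth approximation.* For $j\ge1$ let
$$Y_j^2=\frac1{\mu(Q)}\sum_U\big(\beta_U^2+|G_U-G_Q|^2\big)\mu(U),$$
where $U\subset W_Q$ runs over the cubes $j$ generations below that of $Q$. Take a smooth partition of unity on $X$ subordinate to the balls $2B_U$ of that generation. Use it to glue the averages $\langle u\rangle_U$ for which $2B_U$ meets $B_Q^*$. The resulting function $u_j$ satisfies
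$$\|u_j\|_{C^2}\le C_jb,\qquad\|u-u_j\|_{L^2(B_Q^*,\mu)}\lesssim\delta^jY_j.\tag{4.6}$$
Here and below, $C_j$ may depend on $j$ but not on $\kappa$ or $\varepsilon$.

Let $0\le\chi\le1$ be a smooth cutoff, equal to one on $2B_Q$ and supported in $3B_Q$. With $\psi=\chi u_j$,
$$\beta_Q^2\le\int\chi u^2d\mu\le C\delta^jbY_j+|(u,\psi)|.\tag{4.7}$$

*Step 2: splitting the test function.* Put $\psi_0=\psi$ and, for $i=1,\dots,n$,
$$\psi_i=\zeta_1(x_i)\int_{\mathbb R}\psi_{i-1}\,dx_i,\qquad\Psi_i=\int_{-\infty}^{x_i}(\psi_{i-1}-\psi_i)\,dx_i.$$
Then
$$\psi=\zeta(x')\bar\psi(x'')+\sum_{i\le n}e_i\cdot\nabla\Psi_i,\qquad\bar\psi=\int\psi\,dx'.$$
The functions $\zeta\bar\psi$ and $\Psi_i$ are supported in $\Pi$, and $\bar\psi$ and the $\Psi_i$ have $C^2$ norms at most $C_jb$.

By (3.7), $x''$ differs from a constant vector by $O(\kappa)$ in $L^2(B_Q^*,\mu)$. Together with (4.4), this gives $|(u,\zeta\bar\psi)|\le C_j\kappa b^2$.

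For the other terms, apply (3.5) to $u\Psi_i$:
$$(u,e_i\cdot\nabla\Psi_i)=\int u(e_i-\sigma_i)\cdot\nabla\Psi_i\,d\mu+\int g_iu\Psi_i\,d\mu-\int\Psi_i\,\sigma_i\cdot\nabla u\,d\mu.$$
The second integral has modulus at most $C_j\varepsilon b^2$. The third has modulus at most $C_jb\tau_Q$, because $\langle\sigma_i\cdot\nabla u\rangle_Q=0$ by (4.1). In the first, write $u=u_l+(u-u_l)$ for a second depth $l$. By (3.6) and (4.6), its modulus is at most $C_jb(C_l\varepsilon b+H\delta^lY_l)$. Altogether,
$$\beta_Q^2\le C\delta^jbY_j+C_jb\big(\kappa b+H(\kappa)\delta^lY_l+C_l\varepsilon b+\tau_Q\big).$$

*Step 3: absorption.* Given $\theta>0$, choose $j$, then $\kappa$, then $l$, and then $\varepsilon_0$, so that for $\varepsilon\le\varepsilon_0$,
$$\beta_Q^2\le\theta(b^2+Y_j^2+Y_l^2)+C'\tau_Q^2.\tag{4.8}$$
Undo the normalization, multiply by $\mu(Q)$ and sum over the cubes of all flat trees.

A given $U$ occurs in $Y_j$ for boundedly many $Q$, independently of $j$. Moreover, $|G_U-G_Q|$ is at most $\alpha_Q$ plus the sum of $\alpha$ over $U$ and its next $j-1$ ancestors. The same holds for $l$. By (4.5) and Lemma 4.1,
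$$\sum_Q\beta_Q^2\mu(Q)\le C\theta\sum_Q\beta_Q^2\mu(Q)+C(\theta,\varepsilon)|v|_a^2,$$
where the first constant $C$ does not depend on $j,l,\kappa,\varepsilon$. Fix $\theta=1/(4C)$.

To justify absorbing the first term, give generation $i$ the weight $\varrho^i$, where $\varrho<1$ and $\varrho^{-\max(j,l)}\le2$. The weighted sum is finite because $v$ is Lipschitz. It satisfies the same inequality with $2C$ in place of $C$. Absorb, and let $\varrho\uparrow1$. $\square$

## 5. Uniform convergence of the multigrid method

Fix $\kappa$ from Lemma 4.2, and with it $H$. Define the seminorms
$$\nu_Q(v)^2=\frac1{\mu(Q)}\sum_{\substack{0\le k\le L\\ \delta r_Q<h_k\le r_Q}}\|\Theta_kv\|_{L^2(Q,\mu)}^2,\qquad\gamma_Q(\xi)=\nu_Q(\xi\cdot x).$$
Then
$$\sum_{k=0}^L\|\Theta_kv\|^2=\sum_Q\nu_Q(v)^2\mu(Q).\tag{5.1}$$
By (2.4), doubling and $\Theta_k1=0$, we have $\gamma_Q(\xi)\lesssim|\xi|$.

**Lemma 5.1.** *For $\varepsilon\le\varepsilon_0$ and every Lipschitz $v$,*
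$$\sum_Q\big|\nu_Q(v)-\gamma_Q(G_Q(v))\big|^2\mu(Q)\le C(\varepsilon)|v|_a^2.$$

*Proof.* The difference is at most $\nu_Q(u_Q)$. Let $Q_0=Q,Q_1,\dots$ be the ancestors of $Q$. The function $u_{Q_l}-u_{Q_{l+1}}$ is affine. Its slope is at most $\alpha_{Q_l}$, and its mean on $2B_{Q_l}$ is $O(r_{Q_l}\beta_{Q_{l+1}})$. Hence
$$\|u_Q\|_{L^2(2B_{Q_i},\mu)}\le C^{i+1}r_Q\,\mu(Q)^{1/2}\sum_{l\le i}(\alpha_{Q_l}+\beta_{Q_l}).$$
The largest of these balls contains $X$. The set $2B_{Q_i}\setminus2B_{Q_{i-1}}$ is at distance at least $\delta^{1-i}r_Q$ from $Q$. Thus (2.4) gives
$$\nu_Q(u_Q)\lesssim\sum_l2^{-l}(\alpha_{Q_l}+\beta_{Q_l}).$$
Square, sum and use Lemma 4.2. $\square$

For $Q$ in a flat tree, let $\Gamma_Q$ be the maximum of $\gamma_Q$ on the unit ball of $T$. For exceptional $Q$ put $\Gamma_Q=0$.

**Lemma 5.2.** *For a sufficiently small $\varepsilon$, depending only on $d$ and the constants in (A0)–(A2),*
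$$\sum_{Q\subset R}\Gamma_Q^2\mu(Q)\lesssim\mu(R)\qquad\text{for every cube }R.$$

*Proof.* The tops are Carleson. So it suffices to take $R$ in a flat tree with $T\ne\{0\}$, and to sum over the cubes of that tree.

Let $\xi_Q$ be a unit eigenvector for the largest eigenvalue of the quadratic form $\gamma_Q^2$ on $T$. Then
$$\gamma_Q(G)\ge\Gamma_Q|G\cdot\xi_Q|\qquad\forall\,G\in T.\tag{5.2}$$
As in [1], we cover the unit sphere of $T$ by finitely many caps of a radius $\rho$ chosen below. It suffices to treat the cubes with $|\xi_Q-e|\le\rho$, for one unit vector $e\in T$. Put $\sigma=\sum_i(e\cdot e_i)\sigma_i$, with source $g$. Throughout the tree, $|\langle\sigma\rangle_Q-e|\le d\varepsilon$.

*Step 1: the test function.* Let $t>0$ be small, and let $k_1$ be the first level with $h_{k_1}\le tr_R$. The cubes with $r_Q>tr_R$ contribute at most $C(t)\mu(R)$. The others involve only levels $k\ge k_1$, so we may assume $k_1\le L$.

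Multiply $e\cdot(x-x_R)$ by a standard cutoff equal to one on $3B_R$ and supported in $4B_R$. Let $y\in V_{k_1}$ be the nodal interpolant of the product. For small $t$ we have $\nabla y=e$ on $R$ and $|y|_a^2\lesssim\mu(R)$.

Apply the Gauss–Seidel sweeps of levels $k_1,\dots,L$ to $y$, and call the result $f$. Lemma 2.2 with $b_i=0$ gives
$$|f|_a^2+(tr_R)^{-2}\|f-y\|^2+\sum_{r_Q\le tr_R}\nu_Q(f)^2\mu(Q)\lesssim\mu(R).\tag{5.3}$$

*Step 2: its mean derivative along the flux.* Put $F=f-y$ and
$$\chi=\min\{1,\operatorname{dist}(x,X\setminus R)/(\sqrt t\,r_R)\},$$
with $\chi=1$ if $R=X$. Both $\chi$ and $\nabla\chi$ vanish $\mu$-almost everywhere outside $R$. By (3.5),
$$\int_R\sigma\cdot\nabla F\,d\mu=\int g\chi F\,d\mu-\int F\sigma\cdot\nabla\chi\,d\mu+\int_R(1-\chi)\sigma\cdot\nabla F\,d\mu.$$
By (3.6), (5.3), (3.2) and Hölder's inequality, the modulus of the right side is
$$\lesssim\big(t+H\sqrt t+Ht^{\frac\eta2(\frac12-\frac1q)}\big)\mu(R).$$
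Since $\langle\sigma\cdot\nabla y\rangle_R\ge3/4$, we can fix $t$, independently of $\varepsilon$, so that $\langle\sigma\cdot\nabla f\rangle_R\ge1/2$.

*Step 3: stopping.* Define $s>1$ by $1/s=1/2+1/q$. Then $\langle|\sigma\cdot\nabla f|^s\rangle_R^{1/s}\lesssim H$. Stop at the maximal cubes $Q\subset R$ for which
$$\langle\sigma\cdot\nabla f\rangle_Q<\tfrac14\qquad\text{or}\qquad[\nabla f]_{p,Q}>H_3.$$
By Lemma 3.2 and (3.3), for large $H_3$ the stopping cubes cover at most $(1-c)\mu(R)$. Neither $H_3$ nor $c>0$ depends on $\varepsilon$.

Let $Q\subset R$ belong to the tree and lie in no stopping cube. By (4.2), $|G_Q(f)|\le H_4:=CHH_3$. By (4.1), $\langle\sigma\rangle_Q\cdot G_Q(f)\ge1/4$. Now fix
$$\varepsilon\le\min\{\varepsilon_0,\ 1/(8dH_4)\},\qquad\rho=1/(16H_4).$$
If $|\xi_Q-e|\le\rho$, then $\xi_Q\cdot G_Q(f)\ge1/16$, and (5.2) gives $\Gamma_Q\le16\gamma_Q(G_Q(f))$. By Lemma 5.1 and (5.3), these cubes contribute $\lesssim\mu(R)$.

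Repeat the argument in each stopping cube that belongs to the tree. The other stopping cubes contain no cube of the tree. The total is $\lesssim\sum_{i\ge0}(1-c)^i\mu(R)$. $\square$

We can now prove the main result.

**Theorem 5.1.** *Assume (A0), (A1) and (A2). There is a constant $C$, depending only on $d,C_0,C_1,C_2$ and $\lambda$, such that*
$$|E|_a^2\le1-C^{-1}$$
*for every number of levels and every ordering of the nodes within the levels.*

*Proof.* By (5.1), Lemma 5.1, (4.2), Lemma 5.2 and (4.3),
$$\sum_{k=0}^L\|\Theta_kv\|^2\lesssim|v|_a^2+\sum_Q\Gamma_Q^2m_Q^2\mu(Q)\lesssim|v|_a^2.$$
Also $\inf_{c\in\mathbb R}\|v+c\|^2\lesssim|v|_a^2$, by (A2) with $r=1$. Since $\Theta_k$ annihilates constants, $S\lesssim1$. The conclusion follows from Theorem 2.1 and (2.1). $\square$

## 6. Necessity of the Poincaré inequality in the plane

**Theorem 6.1.** *Let $d=2$ and assume (A0), with $D$ convex and $X$ connected. Suppose that*
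$$\mu(B(x,r'))\le C_3(r'/r)^2\mu(B(x,r))\qquad(x\in X,\ 0<r\le r').\tag{6.1}$$
*Then $\sup_L|E|_a<1$ if and only if (A2) holds.*

*Proof.* Condition (6.1) implies (A1), so sufficiency is Theorem 5.1. Suppose now that $\sup_LK<\infty$. Constants below may depend on this supremum and on $C_3$.

A function in $\mathcal N$ is continuous and takes finitely many values on the connected set $X$. So $\mathcal N$ consists of the constants. Theorem 2.1 and (2.6) give $\Phi_k(v)\lesssim|v|_a^2$ for $v\in V_L$ and $k\le L$.

Since $D$ is convex, the basis functions of level $k$ have Lipschitz constants $\lesssim h_k^{-1}$. At every point one of them is at least $1/3$. Hence there is $r_0>0$ such that, for each $x\in X$, the set $D\cap B(x,r_0h_k)$ lies in the support of one $\phi_i$, $i\in I_k$. On that support, $z=Z_kv$ differs from its value at the node by at most $C_0h_k|\nabla z|$.

Given $B=B(x,r)$ with $x\in X$ and $r\le r_0$, choose $k$ with $r\le r_0h_k<2r$. For $L\ge k$ we obtain
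$$\inf_c\int_B|v-c|^2d\mu\lesssim h_k^2\Phi_k(v)\lesssim r^2\int_X|\nabla v|^2d\mu.\tag{6.2}$$
Interpolation with $L\to\infty$ extends the bound of the left side by the right side to $C^1$ functions. Mollification then extends it to Lipschitz functions.

To localize, let $\chi$ be the logarithmic cutoff equal to one on $B$ and zero outside $\ell B$, where $\ell\ge2$. Summation over dyadic annuli and (6.1) give $r^2\|\nabla\chi\|^2\lesssim\mu(B)/\log\ell$. If $0\le u\le1$, then (6.2) for $\chi u$ gives
$$\inf_c\int_B|u-c|^2d\mu\lesssim r^2\int_{\ell B}|\nabla u|^2d\mu+\frac{\mu(B)}{\log\ell}.\tag{6.3}$$

Let $B'\subset B$ be centred in $X$ and have radius $r/2$. Let $m,m'$ be medians of $v$ on $B,B'$. If $m\ne m'$, let $u$ be $(v-m)/(m'-m)$ truncated to $[0,1]$. It takes each of the values $0$ and $1$ on a fixed fraction of $B$. So the left side of (6.3) is $\gtrsim\mu(B)$. Fixing $\ell$ large, we conclude that
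$$|m-m'|^2\lesssim\frac{r^2}{\mu(B)}\int_{\ell B}|\nabla v|^2d\mu.$$

Let $r\le r_0/2$ and $y\in X\cap B$, and put $B_j=B(y,2^{1-j}r)$. Compare the medians on $B$ and $B_0$, and then on successive $B_j$. This gives
$$|v(y)-m|^2\lesssim r^2\sum_{j\ge0}\frac{2^{-j}}{\mu(B_j)}\int_{\ell B_j}|\nabla v|^2d\mu.$$
Integrate in $y$. Fubini's theorem and doubling give (A2) for these radii, with dilation $2\ell+1$.

Finally, $X$ is connected and is covered by boundedly many balls of radius $r_0/8$ centred in $X$. Chaining the means over their fourfold dilates gives the Poincaré inequality on all of $X$. This yields (A2) for $r>r_0/2$, with dilation $2/r_0$. $\square$

A *quasidisk* is the image of a disk under a quasiconformal map of the plane.

**Corollary 6.1.** *Assume (A0) with $d=2$, $D$ convex and $w=1_\Omega$. Let $\Omega$ be a Jordan domain with $|\Omega\cap B(x,r)|\ge cr^2$ for $x\in\Omega$ and $r\le1$. Then $\sup_L|E|_a<1$ if and only if $\Omega$ is a quasidisk.*

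*Proof.* The density bound gives (6.1). A quasidisk is a uniform domain, so it satisfies (A2) by Example A.2.

Conversely, uniform convergence gives (A2), and hence (3.1). Telescoping yields
$$|v(x)-v(y)|\le|x-y|\big(G(x)+G(y)\big),\qquad G=C(\mathcal M|\nabla v|^p)^{1/p},$$
with $\|G\|\lesssim\|\nabla v\|$. Functions smooth on $\mathbb R^2$ are dense in $H^1(\Omega)$ for a Jordan domain [22]. So every element of $H^1(\Omega)$ satisfies such an inequality almost everywhere. Under the density bound, these functions extend boundedly to $H^1(\mathbb R^2)$ [15]. A bounded simply connected planar $H^1$ extension domain is a quasidisk [24, 18]. $\square$

## 7. Concluding remarks

Volume doubling and the Poincaré inequality suffice for uniform convergence of the standard multigrid method for the Neumann problem, regardless of how the meshes cut the domain. For the planar sets of Theorem 6.1, the Poincaré inequality is the exact condition.

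The constants are not explicit. The equivalence (2.3) uses that gradients are constant on cells, so the argument does not cover higher order elements. Doubling constants deteriorate with large coefficient jumps, and when a thin fin is attached to a thick body. We do not know whether (A2) alone implies uniform convergence. We have not proved necessity for $d\ge3$.

## Appendix A. Some examples

In each example the domain is scaled to have diameter at most one.

**Example A.1 (convex domains and thin shells).** Let $w=1_\Omega$ with $\Omega$ convex. Homothety about the centre of $B$ gives (A1) with $C_1=2^d$. The Payne–Weinberger inequality [4] on the convex set $\Omega\cap B$ gives (A2) with $\lambda=1$ and $C_2=4/\pi^2$. Thus the rate in Theorem 5.1 depends only on $d$ and $C_0$. Both assumptions are preserved quantitatively by bi-Lipschitz maps. So curved rods and shells obtained from boxes by such maps are covered, uniformly in their thickness.

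**Example A.2 (rough boundaries and degenerate coefficients).** An $A_2$ weight on $\mathbb R^d$ is doubling and supports the Poincaré inequality. Both properties persist under restriction to a uniform domain [5]. Theorem 5.1 therefore applies to $A_2$ weights on Lipschitz domains and on the von Koch snowflake.

**Example A.3 (cusps).** Let $\Omega=\{0<x_d<1,\ |x'|<x_d^s\}$, with $s>1$ and $x'\in\mathbb R^{d-1}$. For $r\le1$, the volume of $\Omega\cap B(x,r)$ is comparable to $r\min\{r,(x_d+r)^s\}^{d-1}$, which gives (A1). If $r\le x_d/4$, the intersection lies in a part of $\Omega$ that is uniformly bi-Lipschitz to a cylinder, and Example A.1 gives (A2). Otherwise it lies in $\Omega\cap\{y_d\le5r\}$. Up to a null set, this is the image of $\Omega$ under a linear map of norm $O(r)$. So (A2) follows from the Poincaré inequality on $\Omega$, which holds because its boundary is locally a continuous graph.

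**Example A.4 (the additive operator is not uniformly bounded).** Suppose $X\subset\{|x_d|\le t\}$ and take $v=x_d$. If $h_k\ge t$, then (2.3) shows that the nodal components $v_i$ of $v$ on level $k$ satisfy $\sum|v_i|_a^2\lesssim|v|_a^2$. Hence
$$|v|_a^2=\sum_{i\in I_k}a(P_iv,v_i)\lesssim\Big(\sum_{i\in I_k}|P_iv|_a^2\Big)^{1/2}|v|_a.$$
For $t\le h_L$, summation over the levels gives $\lambda_{\max}(\sum_iP_i)\gtrsim L+1$. This happens on thin rectangles, where the multiplicative method converges uniformly by Example A.1.

## Appendix B. Proof of Lemma 3.1

(a) Write $F=\sum_{i\ge0}F_i$, where $F_0$ consists of the averages on generation $0$ and the other $F_i$ are the martingale differences. Let $Q$ have generation $j$.

If $i>j$, then $F_i$ has mean zero on the cubes of generation $i-1$. The Lipschitz bound on $\psi$ gives
$$\operatorname{osc}_QF_i\lesssim\delta^{i-j}\mu(Q)^{-1}\int_{2W_Q}|F_i|\,d\mu.$$
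If $i\le j$, then $F_i$ is constant on the cubes of generation $i$. So $\operatorname{osc}_QF_i=0$ unless $X\cap W_Q$ lies in their boundary layers of width $2Mr_Q$. By (3.2) and bounded overlap, in both cases
$$\sum_{Q\text{ of generation }j}(\operatorname{osc}_QF_i)^2\mu(Q)\lesssim\delta^{\min(\eta,2)|i-j|}\|F_i\|^2.$$
Minkowski's and Young's inequalities give (a).

(b) Replace $F$ by $F1_{W_R}$. Let $U$ run over the maximal cubes with $r_U\le r_R$ and $\langle|F|\rangle_U>Cm$. For large $C$, none of them has the generation of $R$. Hence $\langle|F|\rangle_U\lesssim m$ and $\sum\mu(U)\lesssim\mu(R)$.

If $U$ meets $W_Q$ for some $Q$ in the tree, then $r_U<r_Q$. Otherwise $U$ would be a neighbour of a cube $Q'\ne R$ of the tree. It would then lie in $W_{\widehat{Q'}}$, which forces $\langle|F|\rangle_U\le Cm$ when $C$ is large.

Put $F'=\sum_U(F-\langle F\rangle_U)1_U$. Then $|F-F'|\lesssim m$ and $\|F-F'\|^2\lesssim m^2\mu(R)$, so (a) handles $F-F'$. For $Q$ in the tree, $\langle F'\rangle_Q=0$, and cancellation on each $U$ gives
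$$\operatorname{osc}_QF'\lesssim m\sum_{U\cap W_Q\ne\emptyset}\frac{r_U}{r_Q}\frac{\mu(U)}{\mu(Q)}\lesssim m.$$
Multiplying the two bounds and summing over the tree, we obtain
$$\sum_Q(\operatorname{osc}_QF')^2\mu(Q)\lesssim m^2\sum_U\mu(U)\lesssim m^2\mu(R).\qquad\square$$
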